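# Inertial steps of prescribed length for split equality problems: a threshold that depends on the dimension of the solution set

Claude

*Autonomous unpublished manuscript*

*Abstract.* In the inertial algorithm of Jolaoso and Mewomo the extrapolation has a prescribed length $\omega_n$, and its coefficient is not bounded. Strong convergence is known when $\omega_n=o(\xi_n)$, where $\xi_n$ is the viscosity parameter. We ask how long the steps may be. We treat the proximal gradient form of the algorithm with a constant anchor, a small constant stepsize and lengths measured in the Hilbert norm, for $\xi_n=(n+1)^{-a}$, $0<a<1$, and $\omega_n=\omega_0(n+1)^{-b}$. If the solution set contains a plane, then for an explicit open dense set of initial pairs the iterates converge strongly if and only if $\omega_n=o(\sqrt{\xi_n})$. Two dummy unknowns give this threshold for every consistent problem. For affine solution sets with a linear error bound we classify all initial pairs. On a line, $\omega_n=o(\xi_n)$ is generically necessary. In higher dimensions, for $b\le a$, the generic error is asymptotic to $\omega_n/\sqrt{\xi_n}$.

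*Keywords:* split equality; inertial algorithm; Halpern iteration; proximal gradient method; strong convergence; angular momentum

*Classification:* 47H09, 47J25, 65K10, 90C25

## 1. Introduction

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. The split equality problem (SEP) of A. Moudafi, see [9], asks for

$$x\in C\ \text{ and }\ y\in Q\ \text{ with }\ Ax=By. \tag{1.1}$$

On $H=H_1\times H_2$ put $f(x,y)=\frac\gamma2\|Ax-By\|^2$, and let $\psi$ be the indicator function of $C\times Q$. If (1.1) is consistent, its solution set is $\Gamma=\operatorname{argmin}(f+\psi)$. The projection method of C.L. Byrne and A. Moudafi in [4], with constant stepsize $\gamma$, iterates the mapping

$$T=\operatorname{prox}_\psi(I-\nabla f). \tag{1.2}$$

We shall allow general convex $f$ and $\psi$ in (1.2).

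**1.1 Inertial algorithms.** Following F. Alvarez and H. Attouch, see [1], an inertial algorithm evaluates $T$ at $z_n+\alpha_n(z_n-z_{n-1})$. The convergence theory normally requires $\alpha_n\le1$. This is the case in the unified analysis of D. Cortild and J. Peypouquet in [5]. It is also the case in the recent strong convergence theorems for anchored forward-backward methods of S. Qu et al. in [11], where $\alpha_n<1/3$, and of Y. Shehu in [13], where $\alpha_n$ increases to $1$.

**1.2 Steps of prescribed length.** For the SEP and its generalizations, L.O. Jolaoso and O.T. Mewomo in [8] used

$$\alpha_n=\frac{\omega_n}{\|x_n-x_{n-1}\|+\|y_n-y_{n-1}\|} \tag{1.3}$$

without truncation. However short the last step was, it is continued by a step of length $\omega_n$. When $z=(x,y)$ is treated as a single block and the viscosity contraction is a constant $u$, their algorithm becomes the following version of the iteration of B. Halpern [7]:

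$$z_{n+1}=\xi_nu+(1-\xi_n)\,T\Big(z_n+\omega_n\frac{z_n-z_{n-1}}{\|z_n-z_{n-1}\|}\Big). \tag{1.4}$$

In the setting of Section 3 their result reads as follows.

**Theorem 1.1** ([8, Theorem 3.7]). *If $\xi_n\to0$, $\sum\xi_n=\infty$ and $\omega_n=o(\xi_n)$, then the sequence (1.4) converges strongly to $P_\Gamma u$.*

Under the last condition the inertial term can be treated as an error, and its direction plays no role. We know of no result for the untruncated rule that goes beyond such perturbation conditions.

Motivated by this, we ask how large $\omega_n$ may be. We take $\xi_n=(n+1)^{-a}$ with $0<a<1$ and $\omega_n=\omega_0(n+1)^{-b}$ with $b>0$, and we assume that $\nabla f$ has Lipschitz constant less than $1/2$. Under these assumptions our contribution is the following.

- If $\Gamma$ contains a plane, then for an explicit open dense set of initial pairs (1.4) converges strongly if and only if $b>a/2$ (Theorem 3.10). This halves the exponent required by Theorem 1.1, and the threshold is exact for each individual problem.
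- Adding two unknowns that occur nowhere in the problem gives the threshold $b>a/2$ for every consistent problem and all $z_0,z_1$ (Corollary 3.11).
- If $\Gamma$ is affine and a linear error bound holds, we decide convergence to $P_\Gamma u$ for every initial pair (Theorem 3.12). The generic condition is $b>0$, $b>a$ or $b>a/2$ according as $\dim\Gamma$ is $0$, $1$ or at least $2$. In the last case, $\|z_n-P_\Gamma u\|\sim\omega_n/\sqrt{\xi_n}$ generically when $b\le a$.

The reason for the difference is geometric. On a line the iterates must stop before they can return, while in a plane they can turn. Related facts are known in physics for motion in continuous time. Particles of constant speed in a potential have a Hamiltonian structure, see C.P. Dettmann and G.P. Morriss [6] and A. Pikovsky [10], and self-propelled particles circle in harmonic traps, see [12]. The conserved angular momentum of constant-speed motion suggested the logarithmic term in our Lyapunov function. The main new tool is the exact discrete inequality in Lemma 3.5 (ii).

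## 2. Preliminaries

From now on $H$ is any real Hilbert space, and the letter $y$ no longer denotes a block of $z$. We write $|v\wedge v'|=(\|v\|^2\|v'\|^2-\langle v,v'\rangle^2)^{1/2}$ for the area spanned by two vectors.

Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, $L<2$, and let $\psi:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The mapping (1.2) is then nonexpansive, and its fixed point set is $\Gamma=\operatorname{argmin}(f+\psi)$. We assume $\Gamma\ne\emptyset$.

**Lemma 2.1** ([14]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\Theta_n)s_n+\Theta_n\beta_n$, where $\Theta_n\in[0,1]$ and $\sum\Theta_n=\infty$. If $\beta\ge0$ and $\limsup\beta_n\le\beta$, then $\limsup s_n\le\beta$.*

The case $\beta>0$ follows from the usual case $\beta=0$, applied to $\max\{s_n-\beta,0\}$.

**Lemma 2.2** ([3]). *For $u\in H$ and $\xi\in(0,1)$ the equation $\zeta=\xi u+(1-\xi)T\zeta$ has a unique solution, which converges strongly to $P_\Gamma u$ as $\xi\to0$.*

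**Lemma 2.3** (cf. [2, Lemma 2.3]). *For all $w,x\in H$,*

$$(f+\psi)(Tw)\le(f+\psi)(x)+\langle w-Tw,Tw-x\rangle+\tfrac L2\|w-Tw\|^2.$$

PROOF: Convexity and the descent lemma give $f(Tw)\le f(x)+\langle\nabla f(w),Tw-x\rangle+\frac L2\|w-Tw\|^2$. Add the subgradient inequality for $w-Tw-\nabla f(w)\in\partial\psi(Tw)$. $\square$

Let $V=\{v\in H:\Gamma+\mathbb Rv\subset\Gamma\}$. This is a closed subspace, and $\Gamma$ contains a plane exactly when $\dim V\ge2$. Let $P$ be the orthogonal projection onto $V$, and put $P^\perp=I-P$.

**Lemma 2.4.** *We have $PT=P$, and $P\nabla f$ is constant.*

PROOF: Fix $x\in\Gamma$, $v\in V$ and $z\in H$. The inequality $\|Tz-x-sv\|^2\le\|z-x-sv\|^2$ holds for all real $s$, so $\langle Tz-z,v\rangle=0$. The convex functions $f$ and $\psi$ have constant sum on $x+\mathbb Rv$, so $f$ is affine there. Hence

$$f(x)+s\langle\nabla f(x),v\rangle\ge f(z)+\langle\nabla f(z),x+sv-z\rangle$$

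for all real $s$, which gives $\langle\nabla f(z),v\rangle=\langle\nabla f(x),v\rangle$. $\square$

## 3. Main results

We keep the notation of Section 2 and assume throughout:

- (a) $L<1/2$, and a number $\lambda\in(L,1/2)$ is fixed. For the SEP it suffices that $\gamma(\|A\|^2+\|B\|^2)<1/2$.
- (b) $\Gamma\neq\emptyset$, $u\in H$ and $z^*=P_\Gamma u$.

The following error bound is used only where it is mentioned:

- (E) $\Gamma$ is an affine subspace, and there is $\varrho<1$ with $\operatorname{dist}(Tz,\Gamma)\le\varrho\operatorname{dist}(z,\Gamma)$ for all $z\in H$.

For example, (E) holds for the SEP with $C=H_1$ and $Q=H_2$ if $(x,y)\mapsto Ax-By$ has closed range.

**Algorithm 3.1.** *Step 1: Choose $z_0,z_1\in H$.*

*Step 2: For $n\ge1$ let $e_n=(z_n-z_{n-1})/\|z_n-z_{n-1}\|$, with $e_n=0$ if $z_n=z_{n-1}$, and compute*

$$w_{n+1}=T(z_n+\omega_ne_n),\qquad z_{n+1}=\xi_nu+q_nw_{n+1},\qquad q_n=1-\xi_n.$$

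**Assumption 3.2.** The parameters are $\xi_n=(n+1)^{-a}$ and $\omega_n=\omega_0(n+1)^{-b}$, where $0<a<1$, $b>0$ and $0<\omega_0\le1$.

**Definition 3.3.** Put $v_n=P(z_n-u)$. The *rank* of the initial pair is $\dim\operatorname{span}\{v_0,v_1\}$.

The pairs of rank $\min\{2,\dim V\}$ form an open dense subset of $H\times H$.

Below, $K$ denotes constants independent of $n$, and estimates are asserted for all large $n$. We often use $n\xi_n\to\infty$, and the fact that consecutive terms of $\{\xi_n\}$, $\{\omega_n\}$ and $\{q_n\}$ have ratio $1+O(1/n)$.

Let $\zeta_n=\xi_nu+q_nT\zeta_n$, $\hat w_n=T\zeta_n$ and $r_n=\zeta_n-\hat w_n=\xi_n(u-\hat w_n)$. By Lemmas 2.2 and 2.4, we have $\zeta_n\to z^*$, $P\zeta_n=Pz^*=Pu$ and $Pr_n=0$. The identity

$$\zeta_{n+1}-\zeta_n=q_{n+1}(\hat w_{n+1}-\hat w_n)+(\xi_{n+1}-\xi_n)(u-\hat w_n)$$

and the nonexpansivity of $T$ give

$$\|\hat w_{n+1}-\hat w_n\|\le\|\zeta_{n+1}-\zeta_n\|\le\frac Kn,\qquad\|r_{n+1}-r_n\|\le\frac{K\xi_n}n. \tag{3.1}$$

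We rescale each step by setting

$$y_n=\frac{z_n-\zeta_n}{q_n\omega_n},\qquad y_n'=\frac{z_{n+1}-\zeta_n}{q_n\omega_n},\qquad t_n=\|y_n'-y_n\|,\qquad g_n=q_ny_n+e_n-y_n',$$

$$Y_n=\sqrt{\xi_n}\,y_n,\qquad Y_n'=\sqrt{\xi_n}\,y_n',\qquad k_n=\frac{\sqrt{\xi_n}}{q_n\omega_n}.$$

Thus $Y_n=k_n(z_n-\zeta_n)$, where $k_n$ has order $n^{b-a/2}$, and

$$y_n'-y_n=t_ne_{n+1},\qquad e_{n+1}=e_n-\xi_ny_n-g_n+(1-t_n)e_{n+1}. \tag{3.2}$$

If $b\le a$, then $\xi_nk_n^2\le K$, and so $k_n^2/n\to0$.

We begin with the angular momentum.

**Lemma 3.4.** *The space $\operatorname{span}\{v_{n-1},v_n\}$ does not depend on $n$. If the rank is two, then $\|e_n\|=1$ and $t_n>0$ for all $n\ge1$, and $p_n=|PY_n\wedge Pe_n|$ satisfies*

$$0<p_n\le\|Y_n\|,\qquad t_np_{n+1}=\frac{k_{n+1}}{k_n}\,p_n.$$

PROOF: By Lemma 2.4 and (3.2),

$$v_{n+1}=q_n(v_n+\omega_nPe_n),\qquad v_{n+1}-v_n=q_n\omega_nt_nPe_{n+1}. \tag{3.3}$$

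Since $\omega_nPe_n=\alpha_n(v_n-v_{n-1})$ for some $\alpha_n>0$, the first identity proves the assertion about the span. Computing $|v_n\wedge v_{n+1}|$ from each identity gives

$$|v_n\wedge Pe_n|=\frac{|v_n\wedge v_{n+1}|}{q_n\omega_n}=t_n|v_{n+1}\wedge Pe_{n+1}|.$$

In rank two these numbers are positive. Finally, $PY_n=k_nv_n$. $\square$

Next we study one step with frozen parameters. For $0<\xi\le1/50$ and $U\ge-1$ define

$$\Psi_\xi(U)=\frac{2(2-\xi)}\xi\log\Big(1+\frac{\xi U}{(2-\xi)^2}\Big)=\int_0^U\frac{2(2-\xi)}{(2-\xi)^2+\xi s}\,ds. \tag{3.4}$$

Part (i) of the next lemma is the usual energy estimate for proximal gradient steps. Its source term $\xi/q$ is too large to be summed in our argument. Part (ii) removes that term.

**Lemma 3.5.** *Let $\xi\in(0,1)$ and $q=1-\xi$. Let $y,y',e,e',g\in H$ and $\phi,\phi'\ge0$ satisfy $\|e\|,\|e'\|\le1$ and*

$$\begin{gathered}y'=qy+e-g,\qquad y'-y=te',\qquad t=\|y'-y\|,\\ \phi'\le\phi+\langle g,y'-y\rangle+\tfrac\lambda2\|g\|^2,\qquad\phi'\le\langle g,y'\rangle+\tfrac\lambda2\|g\|^2.\end{gathered} \tag{3.5}$$

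*Put*

$$W=\xi\|y\|^2+2\phi,\qquad U=\xi\|y\|^2-\xi\langle y,e\rangle+(2-\xi)\phi,\qquad D=(1-t)^2+\|g\|^2,$$

*and define $W',U'$ in the same way from $y',e',\phi'$.*

*(i) We have $W'\le qW+1$ and*

$$W'-W+2(t-1)+\tfrac12D\le\frac\xi q(1-W').$$

*(ii) There are $\bar\xi,c>0$, depending only on $\lambda$, with the following property. If $\xi\le\bar\xi$, $\xi W'\le6/5$, $\|e\|=1$ and $t>0$, then*

$$\Psi_\xi(U')+2\log t+c\min\{1,D\}\le\Psi_\xi(U).$$

PROOF: Write $d=y'-y$.

(i) We have $e=(qd+\xi y')+g$ and $\|qd+\xi y'\|^2=qt^2+\xi\|y'\|^2-q\xi\|y\|^2$. By (3.5), $2\langle g,qd+\xi y'\rangle\ge2\phi'-2q\phi-\lambda\|g\|^2$. Hence

$$W'+qt^2+(1-\lambda)\|g\|^2\le qW+1.$$

This gives the first claim. For the second, divide by $q$ and use $t^2-1=2(t-1)+(t-1)^2$.

(ii) Choose $\bar\xi\le1/50$ and $c_0\in(0,1/5]$ with $(2-\bar\xi)(1-\lambda)\ge1+c_0$. Put $\delta=1-t$, $Z=\xi y'$ and $X=\langle Z,e'\rangle$. Then $\|e'\|=1$, $\|Z\|^2\le6/5$, $|X|\le1.1$, $\xi\phi'\le1$ and $e-g=Z+qte'$.

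*Step 1: An identity.* Let $\mathcal Q(y,e)=\|e\|^2-\xi\langle y,e\rangle+\xi\|y\|^2$. Substituting $e=d+\xi y+g$, we find

$$\mathcal Q(y,e)-\mathcal Q(y',d)=(2-\xi)\langle g,d\rangle+\xi\langle g,y'\rangle+\|g\|^2.$$

Here $\mathcal Q(y,e)=1+U-(2-\xi)\phi$ and $\mathcal Q(y',d)=t^2+\delta X+U'-(2-\xi)\phi'$. Therefore (3.5) gives

$$U-U'\ge\delta^2-2\delta+\delta X+\xi\phi'+(1-\lambda)\|g\|^2.$$

Set $\Lambda=(2-\xi)^2+\xi U$ and

$$\Lambda'=(2-\xi)^2+\xi U'=(2-\xi)^2+\|Z\|^2-\xi X+\xi(2-\xi)\phi'.$$

Both numbers are positive, since $U,U'\ge-\xi/4$, and $\Lambda'\le6$. Using $\xi(2-\xi)=1-q^2$, we obtain

$$(2-\xi)(U-U')+\delta\Lambda'\ge J, \tag{3.6}$$

where

$$J=(2-\xi)\big[\delta^2+(1-\lambda)\|g\|^2+(1+\delta)\xi\phi'\big]+\delta\big(\|Z+qe'\|^2-1\big).$$

*Step 2: We show that $J\ge c_0D$.* Suppose first that $0\le\delta<1$. Then

$$\|Z+qe'\|^2=\|e-g\|^2+\delta\big(2qX+q^2(2-\delta)\big)\ge(1-\|g\|)^2-\delta(0.2+4\xi+\delta).$$

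Consequently

$$J\ge c_0\|g\|^2+(1+\delta)\|g\|^2-2\delta\|g\|+(1.7-\delta)\delta^2\ge c_0\|g\|^2+\Big(1.7-\delta-\frac1{1+\delta}\Big)\delta^2.$$

The last bracket is at least $1/5$.

Suppose now that $\delta=-\tau<0$. Since $\|Z\|^2\le1+q^2t$,

$$t\big(\|Z+qe'\|^2-1\big)=\|e-g\|^2-1+\tau\big(\|Z\|^2-1-q^2t\big)\le2\|g\|+\|g\|^2.$$

Also $(1-\tau)\xi\phi'\ge-\tau^2/4$. Thus

$$J\ge c_0\|g\|^2+\frac{\|g\|^2-2\tau\|g\|}t+\frac34(2-\xi)\tau^2\ge c_0\|g\|^2+\frac{\tau^2}5.$$

*Step 3.* Let $\eta=\xi/(2-\xi)\in(0,1)$. By (3.6) and the concavity of $s\mapsto s^\eta$,

$$\frac\Lambda{\Lambda'}\ge1+\eta\Big(t+\frac J{\Lambda'}-1\Big)\ge\Big(t+\frac J{\Lambda'}\Big)^\eta.$$

Hence

$$\Psi_\xi(U)-\Psi_\xi(U')=\frac2\eta\log\frac\Lambda{\Lambda'}\ge2\log t+2\log\Big(1+\frac{c_0D}{6t}\Big).$$

Since $t\le1+\sqrt D$, we have $D/t\ge\frac12\min\{1,D\}$, and (ii) follows. $\square$

We record some bounds for $\Psi_\xi$. For $s\ge-1$ the integrand in (3.4) lies in $(0,2]$, it is at least $1/2$ when $\xi s\le3$, and it differs from $1$ by at most $K\xi(1+|s|)$. Its derivative in $\xi$ is at most $K/\xi$ in absolute value. Moreover, $(W-1)/2\le U\le W+\sqrt{\xi W}$ and $|U-W|\le\sqrt{\xi W}+\xi W$. So, if $\xi\le1/50$ and $\xi W\le2$,

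$$\frac W4-1\le\Psi_\xi(U)\le2W+3,\qquad|\Psi_\xi(U)-W|\le K\sqrt\xi\,(1+W^2). \tag{3.7}$$

We now apply Lemma 3.5 to the algorithm and estimate the cost of changing the parameters.

**Lemma 3.6.** *Let $b\le a$. For $n\ge2$ there are $\phi_n,\phi_n'\ge0$ such that (3.5) holds for $\xi_n,y_n,y_n',g_n,\phi_n,\phi_n'$, with $e=e_n$ and $e'=e_{n+1}$. Denote the resulting quantities by $W_n,W_n',U_n,U_n',D_n$, and put*

$$\varepsilon_n=\frac1n\big(1+W_n'+k_n\|P^\perp Y_n'\|\big).$$

*Then*

$$\|Y_{n+1}-Y_n'\|\le\frac Kn\big(\|Y_n'\|+k_n\big), \tag{3.8}$$

$$W_{n+1}\le W_n'+K\varepsilon_n,\qquad\Psi_{\xi_{n+1}}(U_{n+1})\le\Psi_{\xi_n}(U_n')+K\varepsilon_n, \tag{3.9}$$

$$\limsup\xi_nW_n\le1,\qquad\limsup\xi_nW_n'\le1. \tag{3.10}$$

PROOF: Let $\Phi_n(w)=f(w+r_n)-\langle r_n,w\rangle+\psi(w)$. The proximal gradient mapping of $\Phi_n$ is $w\mapsto T(w+r_n)$. It fixes $\hat w_n$, so $F_n=\Phi_n-\Phi_n(\hat w_n)\ge0$. It maps the point

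$$w_{n+1}+\omega_ng_n=z_n+\omega_ne_n-r_n \tag{3.11}$$

to $w_{n+1}$. Furthermore,

$$w_{n+1}-\hat w_n=\omega_ny_n',\qquad w_{n+1}-w_n=\omega_n(y_n'-y_n+\nu_n),\qquad\nu_n=\frac{(\xi_{n-1}-\xi_n)(u-w_n)}{q_n\omega_n}.$$

Apply Lemma 2.3 to $\Phi_n$ with $x=w_n$ and with $x=\hat w_n$, and use Young's inequality for $\langle g_n,\nu_n\rangle$. This gives (3.5) with

$$\phi_n'=\frac{F_n(w_{n+1})}{\omega_n^2},\qquad\phi_n=\frac{F_n(w_n)}{\omega_n^2}+\frac{\|\nu_n\|^2}{2(\lambda-L)}.$$

Next,

$$Y_{n+1}=\frac{k_{n+1}}{k_n}Y_n'-k_{n+1}(\zeta_{n+1}-\zeta_n),\qquad\zeta_{n+1}-\zeta_n\perp V. \tag{3.12}$$

With (3.1) and $k_n^2/n\to0$, this gives (3.8) and $\|Y_{n+1}\|^2\le\|Y_n'\|^2+K\varepsilon_n$.

Let $G_n$ be the difference of the smooth parts of $\Phi_{n+1}$ and $\Phi_n$. By (3.1) and Lemma 2.4, its gradient has norm at most $K\xi_n/n$ and is orthogonal to $V$. Since $\Phi_n(\hat w_n)\le\Phi_n(\hat w_{n+1})$,

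$$F_{n+1}(w_{n+1})-F_n(w_{n+1})\le G_n(w_{n+1})-G_n(\hat w_{n+1})\le\frac{K\xi_n}n\Big(\omega_n\|P^\perp y_n'\|+\frac1n\Big)\le K\omega_n^2\varepsilon_n.$$

Also $\|\nu_{n+1}\|\le K(1+\|Y_n'\|)/n$, because $\xi_n\le K\omega_n$ and $\|u-w_{n+1}\|\le K+\omega_n\|y_n'\|$. Hence $\phi_{n+1}\le\phi_n'+K\varepsilon_n$, and the first inequality in (3.9) follows.

By (3.8) and $\xi_nk_n^2\le K$, we have $\|\xi_{n+1}y_{n+1}-\xi_ny_n'\|\le K\varepsilon_n$. Thus $U_{n+1}\le U_n'+K\varepsilon_n$. The bounds on the integrand in (3.4) give

$$\Psi_{\xi_{n+1}}(U_{n+1})\le\Psi_{\xi_n}(U_n')+K\varepsilon_n+K|U_n'|/n,$$

which proves the second inequality in (3.9).

Finally, $n\varepsilon_n\le1+2W_n'+k_n^2$ and $W_n'\le q_nW_n+1$. Therefore

$$\xi_{n+1}W_{n+1}\le\Big(1-\xi_n+\frac Kn\Big)\xi_nW_n+\xi_n(1+o(1)),$$

and Lemma 2.1 yields (3.10). $\square$

**Lemma 3.7.** *Assume (E). Then $\operatorname{dist}(z_n,\Gamma)=O(\xi_n+\omega_n)$ and $\|\zeta_n-z^*\|=O(\xi_n)$. If $b\le a$, then also*

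$$\|P^\perp y_n\|+\|P^\perp y_n'\|+\|g_n\|\le K,\qquad\phi_n'\le K\|g_n\|,\qquad\varepsilon_n\le\frac Kn(1+W_n').$$

PROOF: Here $\operatorname{dist}(z,\Gamma)=\|P^\perp(z-z^*)\|$, and $P\zeta_n=Pz^*$. The first two claims follow from

$$\operatorname{dist}(z_{n+1},\Gamma)\le K\xi_n+\varrho\big(\operatorname{dist}(z_n,\Gamma)+\omega_n\big),\qquad\operatorname{dist}(\zeta_n,\Gamma)\le K\xi_n+\varrho\operatorname{dist}(\zeta_n,\Gamma).$$

For $b\le a$ they show that $P^\perp y_n$ and $P^\perp y_n'$ are bounded. By (3.11) and Lemma 2.4, $g_n\perp V$. So $g_n=P^\perp(q_ny_n+e_n-y_n')$ is bounded, and the last inequality in (3.5) gives $\phi_n'\le K\|g_n\|$. Finally, $k_n\|P^\perp Y_n'\|\le Kk_n\sqrt{\xi_n}\le K$. $\square$

The two parts of Lemma 3.5 now combine into one Lyapunov function.

**Lemma 3.8.** *Let $b\le a$ and let the rank be two. For $\ell>0$ and $0\le\sigma<1-a$ put $\theta_n=\ell n^{\sigma-1}q_n/\xi_n$ and*

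$$E_n=(1-\theta_n)\Psi_{\xi_n}(U_n)+\theta_nW_n-2\log p_n.$$

*There is $K_0$, independent of $\ell$ and $\sigma$, such that for all large $n$ we have $E_n\ge W_n/8-K_0$ and*

$$E_{n+1}\le E_n-\frac c2\min\{1,D_n\}+\ell n^{\sigma-1}(1-W_n')+K_0\varepsilon_n. \tag{3.13}$$

PROOF: We have $\theta_n\to0$, so eventually $\theta_n\le1/2$ and $|\theta_{n+1}-\theta_n|\le1/n$. By (3.10), both (3.7) and Lemma 3.5 (ii) apply. Since $p_n^2\le W_n$, we get $E_n\ge W_n/4-1-\log W_n$, which gives the lower bound.

By Lemma 3.4, (3.7) and (3.9),

$$E_{n+1}\le(1-\theta_n)\big(\Psi_{\xi_n}(U_n')+2\log t_n\big)+\theta_n\big(W_n'+2\log t_n\big)-2\log p_n+K_0\varepsilon_n.$$

Estimate the first bracket by Lemma 3.5 (ii), and the second by Lemma 3.5 (i) and $\log t_n\le t_n-1$. $\square$

The next lemma shows that the rescaled iterates repeatedly follow arcs of unit circles.

**Lemma 3.9.** *Let the rank be two. Suppose that $b\le a/2$, or that $b\le a$ and (E) holds. Then $W_n=O(\log n)$, and $E_{n+1}\le E_n+K/n$ for $\sigma=0$ and a suitable $\ell$.*

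*Moreover, let $N=\lceil4/\sqrt{\xi_n}\,\rceil$. There are indices $m=m(n)\le n-N$ such that, as $n\to\infty$,*

$$m/n\to1,\qquad D_m\to0,\qquad\|Y_m\|\to1,\qquad\langle Y_m,e_m\rangle\to0,$$

*and, with $h=\sqrt{\xi_m}$ and uniformly for $0\le j\le N$,*

$$Y_{m+j}=Y_m\cos jh+e_m\sin jh+o(1),\qquad e_{m+j}=e_m\cos jh-Y_m\sin jh+o(1). \tag{3.14}$$

PROOF: In both cases $\varepsilon_n\le K(1+W_n')/n$, either because $k_n$ is bounded or by Lemma 3.7. For $\sigma=0$ and large $\ell$, (3.13) becomes

$$E_{n+1}\le E_n-\frac c2\min\{1,D_n\}+\frac Kn.$$

Hence $W_n$, $W_n'$ and $\sum_{j\le n}\min\{1,D_j\}$ are $O(\log n)$.

The interval $[n-n/\log n,\,n]$ contains at least $n/(3N\log n)$ disjoint blocks $\{m,\dots,m+N\}$. On one of them $\sum\min\{1,D_j\}\le KN(\log n)^2/n\to0$. On this block, the Cauchy–Schwarz inequality gives

$$\sum_{j=m}^{m+N}\sqrt{D_j}\le\frac{KN\log n}{\sqrt n}\le\frac{K\log n}{\sqrt{n\xi_n}}\to0.$$

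Let $R(Y,e)=(Y\cos h+e\sin h,\ e\cos h-Y\sin h)$, which is a linear isometry of $H\times H$. For $j$ in the block we have $|\sqrt{\xi_j}-h|\le K/n$ and $Y_j'=q_jY_j+\sqrt{\xi_j}(e_j-g_j)$. With (3.2) and (3.8) this gives

$$\|(Y_{j+1},e_{j+1})-R(Y_j,e_j)\|\le K\Big(\sqrt{D_j}+\xi_n\sqrt{\log n}+\frac{k_n}n\Big).$$

The sum of these errors over the block is at most $o(1)+K\sqrt{\xi_n\log n}+K/(n\xi_n)$, which tends to $0$. This proves (3.14).

Since $\|e_{m+j}\|=1$, $Nh\ge4$ and $h\|Y_m\|\to0$, we obtain $\|e_m\cos s-Y_m\sin s\|\to1$ for every $s\in[0,\pi]$. Taking $s=\pi/2$ gives $\|Y_m\|\to1$, and then $s=\pi/4$ gives $\langle Y_m,e_m\rangle\to0$. $\square$

We can now prove the main convergence theorem.

**Theorem 3.10.** *Let (a), (b) and Assumption 3.2 hold, and let $\{z_n\}$ be generated by Algorithm 3.1. Suppose that $\Gamma$ contains a plane and that the initial pair has rank two.*

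*(i) If $b>a/2$, then $z_n\to P_\Gamma u$ strongly.*

*(ii) If $b\le a/2$, then $\{z_n\}$ has no strong limit. If $b<a/2$, it is unbounded.*

PROOF: (i) Suppose first that $b>a$. By (3.1),

$$\|z_{n+1}-\zeta_{n+1}\|\le q_n\|z_n-\zeta_n\|+\omega_n+K/n,$$

and Lemmas 2.1 and 2.2 give $z_n\to z^*$. This argument works for every $\Gamma$ and every rank.

Now let $a/2<b\le a$. In Lemma 3.8 choose $0<\sigma<\min\{1-a,\,2b-a\}$ and $\ell=2K_0$. We have

$$n\varepsilon_n\le1+W_n'+k_n\sqrt{W_n'}\le1+2n^\sigma W_n'+k_n^2n^{-\sigma}.$$

So (3.13) gives $E_{n+1}\le E_n+K(n^\sigma+n^{2b-a-\sigma})/n$. After summation,

$$k_n^2\|z_n-\zeta_n\|^2\le W_n\le K(n^\sigma+n^{2b-a-\sigma})=o(k_n^2).$$

Hence $z_n\to z^*$.

(ii) In Lemma 3.9 choose $j\le N$ with $jh\to\pi$. Then $\|Y_{m+j}-Y_m\|\to2$. Also $k_{m+j}/k_m\to1$ and $k_m\|\zeta_{m+j}-\zeta_m\|\le Kk_nN/n\to0$. Therefore

$$k_m\|z_{m+j}-z_m\|\to2.$$

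The sequence $\{k_n\}$ is bounded if $b\le a/2$ and tends to $0$ if $b<a/2$. Both claims follow. $\square$

The hypothesis on $\Gamma$ can always be met at the cost of two real variables.

**Corollary 3.11.** *Let (a), (b) and Assumption 3.2 hold, and let $z_0,z_1\in H$ be arbitrary. Run Algorithm 3.1 in $H\times\mathbb R^2$ with the mapping $T\times I$, the anchor $(u,0)$ and the initial points $(z_0,(1,0))$ and $(z_1,(0,1))$. The iterates converge strongly if and only if $b>a/2$, and their limit is then $(P_\Gamma u,0)$.*

PROOF: Regard $f$ and $\psi$ as functions on $H\times\mathbb R^2$. The solution set becomes $\Gamma\times\mathbb R^2$ and the initial pair has rank two, so Theorem 3.10 applies. $\square$

Under (E) we can treat every initial pair. Part (ii) below shows that the rank hypothesis of Theorem 3.10 cannot be removed.

**Theorem 3.12.** *Let (a), (b), (E) and Assumption 3.2 hold, and let $\{z_n\}$ be generated by Algorithm 3.1.*

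*(i) In rank zero, $z_n\to z^*$ for every $b>0$.*

*(ii) In rank one, $z_n\to z^*$ if and only if $b>a$.*

*(iii) In rank two, $z_n\to z^*$ if and only if $b>a/2$. Moreover, for $0<b\le a$,*

$$\lim_{n\to\infty}\frac{\sqrt{\xi_n}}{\omega_n}\,\|z_n-z^*\|=1.$$

PROOF: (i) By Lemma 3.4, $v_n=0$ for all $n$. So $\|z_n-z^*\|=\operatorname{dist}(z_n,\Gamma)\to0$ by Lemma 3.7.

(ii) Sufficiency was shown in the proof of Theorem 3.10. Suppose that $b\le a$ and $z_n\to z^*$. By Lemma 3.4 we can write $v_n=s_n\hat v$ and $Pe_n=\chi_n\hat v$ with a fixed unit vector $\hat v$. Here $s_n\to0$, and no two consecutive terms $s_n$ vanish. The sequence $\beta_n=\xi_n/(q_n\omega_n)$ is nonincreasing, and (3.3) gives

$$s_{n+1}-s_n=q_n\omega_nt_n\chi_{n+1},\qquad\chi_n=t_n\chi_{n+1}+\beta_ns_n. \tag{3.15}$$

Put $\Pi_{n,i}=t_n\cdots t_{n+i-1}$ and $\Pi_{n,0}=1$. Iterating the second identity, we get

$$\chi_n=\Pi_{n,i}\chi_{n+i}+\sum_{l=0}^{i-1}\Pi_{n,l}\beta_{n+l}s_{n+l}. \tag{3.16}$$

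We reach a contradiction in three steps.

*Step 1: Bounds on the products.* By Lemma 3.7 and (3.10), we have $\varepsilon_n\to0$ and $W_n'=k_n^2s_{n+1}^2+O(1)$. The consecutive differences of $k_n^2s_{n+1}^2$ tend to $0$, because $k_n^2/n\to0$, $s_n\to0$ and $k_n^2|s_{n+1}-s_n|\le Kk_n^2\omega_n\le K$. Summing Lemma 3.5 (i) and using (3.9), we get for each fixed $i\ge1$

$$\sum_{j=n}^{n+i-1}\Big(2(t_j-1)+\frac12D_j\Big)\le W_{n-1}'-W_{n+i-1}'+o(1)\le K+o(1),$$

with $K$ independent of $i$. Since $t\le\exp(t-1)$, there is $K_1\ge1$ such that, for each fixed $i$ and all large $n$,

$$\Pi_{n,i}\le K_1\exp\Big(-\frac14\sum_{j=n}^{n+i-1}D_j\Big). \tag{3.17}$$

By (3.2), (3.12), Lemma 3.7 and $n\omega_n\to\infty$,

$$\|P^\perp(e_{j+1}-e_j)\|\le2\sqrt{D_j}+o(1),\qquad\|P^\perp(y_{j+1}-y_j-e_{j+1})\|\le\sqrt{D_j}+o(1).$$

Sum over $n\le j<n+i$ and use the boundedness of $P^\perp y_j$. For fixed $i$ this gives

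$$\|P^\perp e_{n+1}\|\le\frac Ki+3\sum_{j=n}^{n+i-1}\sqrt{D_j}+o(1),$$

again with $K$ independent of $i$. Fix $i_0\ge4K$. If $|\chi_{n+1}|\le1/2$, then either $\|P^\perp e_{n+1}\|\ge\sqrt3/2$, or $t_n=0$ and $D_n\ge1$. In both cases, for large $n$, we have $\sum_{j=n}^{n+i_0-1}\sqrt{D_j}\ge1/5$, and hence $\sum_{j=n}^{n+i_0-1}D_j\ge1/(25i_0)$. By (3.17) there is a multiple $M$ of $i_0$ such that, for all large $n$,

$$\Pi_{n,i}\le K_1\quad(0\le i\le M),\qquad\text{and}\qquad\Pi_{n,M}\le\frac14\ \text{ if }\max_{1\le i\le M}|\chi_{n+i}|\le\frac12. \tag{3.18}$$

*Step 2: Eventually $|\chi_n|\le1/2$.* Suppose that $\chi_n>1/2$ for some sufficiently large $n$. Since $\beta_js_j\to0$, (3.16) and (3.18) give $\Pi_{n,i}\chi_{n+i}\ge1/3$ for $1\le i\le M$. Hence $t_j\chi_{j+1}\ge1/(3K_1)$ for $n\le j<n+M$, and $\Pi_{n,M}\ge1/3$. By (3.18), some $i\in\{1,\dots,M\}$ has $\chi_{n+i}>1/2$, so the argument can be repeated from $n+i$.

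Thus (3.15) gives $s_{j+1}-s_j\ge q_j\omega_j/(3K_1)$ for all $j\ge n$. This contradicts $s_j\to0$, since $\sum\omega_j=\infty$. The case $\chi_n<-1/2$ is symmetric.

*Step 3.* By Step 2 and (3.18), $\Pi_{n,i}\le K_14^{-\lfloor i/M\rfloor}$ for all large $n$ and all $i$. Letting $i\to\infty$ in (3.16), we obtain

$$\chi_n=\sum_{l\ge0}\Pi_{n,l}\beta_{n+l}s_{n+l}.$$

Since $s_j\to0$ and $s_j$ is not eventually zero, there are arbitrarily large $n$ with $|s_j|<|s_n|$ for all $j>n$. Take such an $n$, and assume by symmetry that $s_n>0$. For $j\ge n$ the series gives $|\chi_j|\le K\beta_js_n$, and (3.15) then gives $|s_{j+1}-s_j|\le K\xi_ns_n$. Therefore $s_{n+1+l}\ge s_n(1-K(l+1)\xi_n)$, and

$$\chi_{n+1}\ge\beta_{n+1}s_n\Big(1-K\xi_n\sum_{l\ge0}(l+1)\Pi_{n+1,l}\Big)>0$$

when $n$ is large. By the definition of $e_{n+1}$, this means $s_{n+1}>s_n$, a contradiction.

(iii) The first claim is Theorem 3.10. Let $b\le a$ and take $m$ from Lemma 3.9. By Lemma 3.7, $P^\perp Y_n\to0$. Taking $jh\to\pi/2$ in (3.14), we get $P^\perp e_m\to0$. Thus $PY_m$ and $Pe_m$ are asymptotically orthonormal, and (3.14) with $j=1$ gives $p_{m+1}\to1$.

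Also $\|Y_m'\|\to1$ and $\phi_m'\le K\sqrt{D_m}\to0$, so $W_{m+1}\le1+o(1)$ by (3.9). Since $W_n=O(\log n)$, (3.7) gives $E_n=W_n-2\log p_n+o(1)$. Therefore

$$\|Y_n\|^2-\log\|Y_n\|^2\le E_n+o(1)\le E_{m+1}+K\log\frac nm+o(1)\le1+o(1).$$

The convex function $s-\log s$ attains its minimum $1$ only at $s=1$, so $\|Y_n\|\to1$. That is, $\|z_n-\zeta_n\|\sim\omega_n/\sqrt{\xi_n}$. Finally, $\|\zeta_n-z^*\|=O(\xi_n)=o(\omega_n/\sqrt{\xi_n})$. $\square$

## 4. Example

In the following SEP, an arbitrarily small change of one initial point turns an unbounded run into a convergent one.

**Example 4.1.** Let $H_1=H_2=H_3=C=Q=\mathbb R^2$, $A=B=I$, $\gamma=1/8$ and $u=0$. Then $\Gamma=\{(x,x):x\in\mathbb R^2\}$, $L=1/4$, and (E) holds with $\varrho=3/4$. Take $a=1/2$, $b=1/3$ and $\omega_0=1/\sqrt2$. If $z_0,z_1\in\Gamma$, then $z_n=(x_n,x_n)$, where

$$x_{n+1}=\Big(1-\frac1{\sqrt{n+1}}\Big)\Big(x_n+\frac1{2(n+1)^{1/3}}\,\frac{x_n-x_{n-1}}{\|x_n-x_{n-1}\|}\Big).$$

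The two-block rule (1.3) with length $(n+1)^{-1/3}$ gives the same recursion. Let $x_1=(1/10,0)$.

*Case I: $x_0=(0,0)$.* The rank is one, and $x_n=(s_n,0)$. As long as $s_n$ increases,

$$s_{n+1}=q_ns_n+\xi_n\mu_n,\qquad\mu_n=\tfrac12q_n(n+1)^{1/6}.$$

The sequence $\{\mu_n\}$ increases to infinity and $\mu_1>1/10$. By induction, $s_n<s_{n+1}<\mu_n$ for all $n\ge1$. Since $\sum\xi_n=\infty$, it follows that $\|x_n\|\to\infty$.

*Case II: $x_0=(0,\epsilon)$ with $\epsilon\ne0$.* The rank is two, and Theorem 3.12 (iii) gives $\|x_n\|\sim\frac12n^{-1/12}\to0$.

**Remark 4.2.**

(1) Our results concern stability and do not give acceleration. Under (E) the non-inertial iteration has error $O(\xi_n)$, by (3.3) and the first estimate of Lemma 3.7 with $\omega_n=0$. This is smaller than the error in Theorem 3.12 (iii).

(2) The proofs do not cover $a=1$, nonconstant contractions, the self-adaptive stepsize and general quasi-nonexpansive mappings of [8], or the sum of block norms in (1.3) outside cases such as Example 4.1. We do not know whether the threshold $b>a/2$ persists in those settings.

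## References

[1] Alvarez F., Attouch H., *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

[2] Beck A., Teboulle M., *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2** (2009), no. 1, 183–202.

[3] Browder F.E., *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967), 82–90.

[4] Byrne C.L., Moudafi A., *Extensions of the CQ algorithm for the split feasibility and split equality problems*, J. Nonlinear Convex Anal. **18** (2017), no. 8, 1485–1496.

[5] Cortild D., Peypouquet J., *Krasnoselskii–Mann iterations: inertia, perturbations and approximation*, J. Optim. Theory Appl. (2025), doi:10.1007/s10957-024-02600-5.

[6] Dettmann C.P., Morriss G.P., *Hamiltonian formulation of the Gaussian isokinetic thermostat*, Phys. Rev. E **54** (1996), 2495–2500.

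[7] Halpern B., *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[8] Jolaoso L.O., Mewomo O.T., *Approximating solutions of split equality of some nonlinear optimization problems using an inertial algorithm*, Comment. Math. Univ. Carolin. **61** (2020), no. 3, 277–312.

[9] Moudafi A., *Alternating CQ-algorithms for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal. **15** (2014), no. 4, 809–818.

[10] Pikovsky A., *Deterministic active particles in the overactive limit*, arXiv:2308.08412 (2023).

[11] Qu S., Peypouquet J., Staudigl M., *Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization*, arXiv:2607.09495 (2026).

[12] Romanczuk P., Bär M., Ebeling W., Lindner B., Schimansky-Geier L., *Active Brownian particles. From individual to collective stochastic dynamics*, Eur. Phys. J. Special Topics **202** (2012), 1–162.

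[13] Shehu Y., *Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent*, arXiv:2611.40145 (2026).

[14] Xu H.-K., *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), no. 1, 240–256.
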